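# A Converse Embedding Principle in Depth: Most Global Minima of Deep ReLU Networks Are Lifted from Networks of Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding principle in depth of Bai, Luo, Xu and Zhang lifts critical points of a shallow network to any deeper network by inserting layers that act linearly on the data. We prove a converse for global minima. Consider a fully-connected ReLU classifier whose width is fixed and exceeds an absolute constant. For every dataset and every $\delta>0$, all but a fraction $\delta$ of its global minima, measured by volume, are exact lifts of networks whose depth is bounded independently of the actual depth $L$. The bound is polynomial in the width and in the size of any narrower network that fits the data, and polylogarithmic in the sample size, the inverse margin and $1/\delta$. The nonlinear layers sit at the two ends of the network. We also show that the global minima occupy a fraction of order $\rho_m^LL^{-3/2}$ of the parameter space, where $\rho_m<1$ is explicit and depends only on the width $m$. The converse fails for leaky ReLU with slope close to one.

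**AMS subject classifications:** 68T07, 60G50.

**Key words:** Loss landscape, embedding principle, effective depth, layer linearization.

## 1 Introduction

Deep neural networks (NNs) are often given more layers than their task requires, and trained networks can contain long runs of layers that do very little [5, 6]. Bai, Luo, Xu and Zhang [1] connected this redundancy to the loss landscape. Their embedding principle in depth shows that every critical point of a shallow NN can be lifted to a critical point of a deeper NN, in which the extra layers act linearly on the training data. They observed such layers in training and used them for pruning. They also conjectured that a large NN adapts its number of nonlinear layers, its *effective depth*, to the complexity of the data.

The embedding principle is an existence statement. It leaves open whether the lifted points are a negligible part of the landscape or its dominant part. We settle this question for the global minima of deep ReLU classifiers. Informally:

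***Converse Embedding Principle in Depth:*** *most global minima of a very deep network are lifted from shallow networks, whose depth is bounded in terms of the data and the width alone.*

Here "most" refers to volume in parameter space, and no regularization is imposed. The linearity is exact, so merging the linear layers changes no output on the data.

Random deep ReLU networks are known to drive the angle between any two inputs to zero [13]. This does not imply the principle. A global minimum must keep the two classes apart up to the output, and we show that this event is exponentially rare in the depth. Two kinds of networks compete within it:

- networks that keep the classes well separated throughout, and so have many nonlinear layers;
- networks that compress the data into a very thin cone, carry it through linear layers, and expand it again near the output.

We prove that the second kind dominates for ReLU. For leaky ReLU with slope close to one, a positive fraction of the layers can instead be nonlinear in most minima.

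Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results. Section 5 treats other activations, measures and losses, and explains what remains open. Section 6 concludes. All proofs are in Appendix A.

## 2 Related works

Embeddings of critical points into wider networks go back to Fukumizu and Amari [3] and were developed into a general principle in [2]. The depth version is due to [1], and further lifting operators are studied in [4]. These works construct critical sets but do not compare their size with the rest of the landscape. Jacot [7] showed that weight decay makes most layers of a very deep ReLU network approximately low-dimensional. Our result concerns exact linearity and unregularized minima.

The study of interpolating networks by volume was motivated by [8, 9]. Buzaglo et al. [10] bound from below the volume of networks that imitate a narrow teacher, and deduce generalization. Madhow and Wang [11] do so for continuous weights by lifting a smaller network into a wider and deeper one. Alexander et al. [12] analyze the effect of depth in matrix factorization. Our lower bound also starts by imitating a teacher. To identify the structure of typical minima, however, we need upper and lower bounds that match up to a factor independent of the depth. To our knowledge, neither such bounds nor a depth-independent bound on the effective depth of typical minima has been published.

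For unconditioned random ReLU networks, Hanin and Nica [14] study the associated matrix products, and Hanin and Rolnick [15] count activation patterns. Jakub and Nica [13] compute the one-layer mean and variance of the logarithm of the squared sine of the angle between two inputs, up to errors $O(m^{-2})$. Their expansion contains the contracting effect of the ReLU kink that we use in Lemma A.5. We need a form of it whose error does not accumulate with depth.

The exponential change of measure and the factor $L^{-3/2}$ are familiar from weakly subcritical branching processes in a random environment [16]. The decomposition along one long excursion is borrowed from pinning models [17].

## 3 Preliminaries

**Deep neural networks.** Let $\sigma(z)=\max(z,0)$ and $[k]=\{1,\dots,k\}$. An NN with $L$ hidden layers of width $m$ has parameter $\theta=(W^{[l]},b^{[l]})_{l=1}^{L+1}$. On an input $x\in\mathbb R^d$ it computes
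$$f^{[0]}_\theta(x)=x,\qquad f^{[l]}_\theta(x)=\sigma\big(W^{[l]}f^{[l-1]}_\theta(x)+b^{[l]}\big),\quad l\in[L],$$
and outputs the scalar $f_\theta(x)=W^{[L+1]}f_\theta^{[L]}(x)+b^{[L+1]}$.

**Loss function.** For data $S=\{(x_i,y_i)\}_{i=1}^n$ with $y_i=\pm1$, we use the hinge risk $\frac1n\sum_i\max(0,1-y_if_\theta(x_i))$. Its zero set is
$$\mathcal Z_L=\{\theta:\ y_if_\theta(x_i)\ge1\text{ for all }i\in[n]\}.$$
Whenever it is nonempty, this is the set of global minima.

**Volume.** Since $\mathcal Z_L$ is unbounded, we measure sets by their density in the Euclidean ball $\mathcal B_R$ of large radius $R$:
$$\operatorname{vol}(E)=\lim_{R\to\infty}\frac{\operatorname{Leb}(E\cap\mathcal B_R)}{\operatorname{Leb}(\mathcal B_R)}.$$
All sets $E$ below are semialgebraic, so for each $\theta$ the indicator of $R\theta\in E$ is eventually constant in $R$. By dominated convergence and rotation invariance, the limit exists and
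$$\operatorname{vol}(E)=\mathbb P(R\theta\in E\text{ for all large }R),\qquad\theta\sim\mathcal N(0,I).\tag{3.1}$$
The *fraction of global minima* lying in $E$ is $\operatorname{vol}(E\cap\mathcal Z_L)/\operatorname{vol}(\mathcal Z_L)$.

**Constants.** The letters $c,C$ denote positive absolute constants, which may change from line to line. Constants in $O(\cdot)$ are absolute. We write $|\cdot|$ for the Euclidean norm and for cardinality.

## 4 Theory of the Converse Embedding Principle in Depth

The following assumption is in force throughout this section.

**Assumption 4.1.**

(i) The width satisfies $m\ge m_0$, where $m_0$ is a sufficiently large absolute constant.

(ii) The inputs are distinct and satisfy $|x_i|\le1$.

(iii) Both labels occur in $S$.

### 4.1 Lifting operator and effective depth

**Definition 4.1 (effective depth).** A hidden layer is *linear* if each of its neurons has a pre-activation that is positive on all training inputs or negative on all training inputs. Otherwise it is *nonlinear*. The *effective depth* $D(\theta)$ is the number of nonlinear hidden layers.

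On a linear layer $l$, the activation acts on the training data as a fixed diagonal matrix $\Lambda$ with entries $0$ and $1$. Following [1], we call $\theta$ a *one-layer lifting* of the parameter obtained by deleting layer $l$ and replacing $(W^{[l+1]},b^{[l+1]})$ with
$$\big(W^{[l+1]}\Lambda W^{[l]},\ W^{[l+1]}\Lambda b^{[l]}+b^{[l+1]}\big).\tag{4.1}$$
A *lifting* is a composition of one-layer liftings.

**Remark 4.1.** In [1] the diagonal entries of $\Lambda$ are required to be nonzero. We also allow neurons that are inactive on all the data.

**Lemma 4.1 (merging linear layers).** (See Appendix A.1 for proof.) *Every $\theta\in\mathcal Z_L$ is a lifting of a global minimum of the width-$m$ NN with $D(\theta)$ hidden layers. The two networks have the same outputs on the training inputs.*

We measure the complexity of the data by the size of a network that fits them.

**Definition 4.2 (teacher and cost).** A *teacher* for $S$ is a ReLU network $f^*$ with $L_*\ge1$ hidden layers of width $m_*\le m-1$ and parameters in $[-1,1]$, such that $\gamma\le y_if^*(x_i)\le1$ for all $i$ and some $\gamma>0$. Its *cost* is
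$$\mathcal C=(d+m_*L_*)\Big(m+m_*\log\frac{d\,(2m_*)^{L_*}}{\gamma}\Big).$$

**Remark 4.2.** Every dataset has a teacher. Project the inputs injectively to a line and interpolate the labels by a piecewise linear function. A network of width three computes this function on the data: one neuron carries the shifted projection, one carries a shifted partial sum, and one computes the next hinge. Then rescale the layers.

### 4.2 Converse Embedding Principle in Depth

The volume of the minima is governed by the constant
$$\rho=\rho_m=2^{-m}\sum_{K=2}^m\binom mK\frac{\Gamma(\frac K2-\frac14)^2}{\Gamma(\frac K2-\frac12)\,\Gamma(\frac K2)}=1-\frac1{4m}+O(m^{-2}).\tag{4.2}$$
The expansion holds because the quotient of Gamma functions is $1-\frac1{8K}+O(K^{-2})$.

The first estimate says that each additional nonlinear layer costs a definite factor of volume.

**Proposition 4.1 (volume cost of nonlinear layers).** (See Appendix A.5 for proof.) *For all $L\ge1$, $k\ge0$ and $l\in[L]$,*
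$$\operatorname{vol}\big(\mathcal Z_L\cap\{D\ge k\}\big)\le(mn)^C\exp\Big(-\frac{ck}{m\log^2(mn)}\Big)\rho^LL^{-3/2},\tag{4.3}$$
$$\operatorname{vol}\big(\mathcal Z_L\cap\{\text{layer }l\text{ is nonlinear}\}\big)\le(mn)^C\rho^L\,l^{-3/2}(L+1-l)^{-3/2}.\tag{4.4}$$

The second estimate has exactly the same dependence on $L$.

**Proposition 4.2 (volume of lifted minima).** (See Appendix A.6 for proof.) *If $S$ has a teacher of depth $L_*$ and cost $\mathcal C$, then for all $L>L_*$,*
$$\operatorname{vol}\big(\mathcal Z_L\cap\{D\le L_*+1\}\big)\ge e^{-C\mathcal C}\rho^LL^{-3/2}.$$

The depth cancels in the quotient, which gives the main result.

**Theorem 4.1 (converse embedding principle in depth).** (See Appendix A.7 for proof.) *Suppose $S$ has a teacher of depth $L_*$ and cost $\mathcal C$. For every $L>L_*$ the following hold.*

*(i) Bounded effective depth. For $\delta\in(0,1)$, a fraction at least $1-\delta$ of the global minima are liftings of global minima of NNs with at most*
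$$C\,m\log^2(mn)\Big(\mathcal C+\log\frac n\delta\Big)\tag{4.5}$$
*hidden layers.*

*(ii) Linear middle block. For every integer $T\ge1$, the fraction of global minima with a nonlinear layer $l$ in the range $T<l\le L-T$ is at most $n^Ce^{C\mathcal C}\,T^{-1/2}$.*

*(iii) Volume law.*
$$e^{-C\mathcal C}\le\frac{\operatorname{vol}(\mathcal Z_L)}{\rho^LL^{-3/2}}\le(mn)^C.$$

By Lemma 4.1, the effective depth of a global minimum is at least the smallest depth at which width $m$ can fit $S$. The typical effective depth therefore lies between two measures of the complexity of the data, neither of which involves $L$. Part (iii) shows that the data affect only a bounded prefactor of the volume.

**Remark 4.3 (exact pruning on test inputs).** Proposition 4.1 uses the labels only through the fact that two outputs have opposite signs. We may thus add any fixed finite set of unlabelled inputs from the unit ball, count them in $n$, and require linearity on them too. The merged network then reproduces the deep network on these inputs as well.

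## 5 Discussion

### 5.1 Differences between the embedding principle and its converse

The embedding principle of [1] holds for every activation with a non-constant linear segment. Its converse depends on the activation.

**Proposition 5.1 (failure for weak nonlinearity).** (See Appendix A.8 for proof.) *For each $m\ge2$ there are $\alpha_m\in(0,1)$ and $c_m>0$ with the following property. Take the activation $\max(z,\alpha z)$ with $\alpha_m\le\alpha<1$, and two distinct inputs with opposite labels. Then the fraction of global minima with $D\le c_mL$ tends to zero exponentially as $L\to\infty$.*

### 5.2 Other measures and losses

The upper bounds use only that the outputs have both signs. The lower bound produces output vectors that, after positive rescaling, differ from those of the teacher by less than $\gamma$ in each entry. This gives two variants of Theorem 4.1.

*Gaussian weights at any scale.* Set all biases after the first layer to zero. Let the remaining parameters be independent centred Gaussians, with an arbitrary common variance within each layer, and condition on zero training error. The bounds of Theorem 4.1 then hold with probability in place of volume, and no limit in $R$ is needed. Indeed, in the notation of Appendix A.2, this network fits the data exactly when the Markov chain does so without a reset. The event constructed in Appendix A.6 has no reset.

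*Regression up to output scale.* Let $y\in\mathbb R^n$ and $0<\epsilon\le\min(\max_iy_i,-\min_iy_i)$. Replace $\mathcal Z_L$ by the set of $\theta$ such that $\sum_i(sf_\theta(x_i)-y_i)^2<\epsilon^2$ for some $s>0$. The same bounds hold. A teacher must now satisfy $|f^*(x_i)|\le1$, and every entrywise $\gamma$-perturbation of its output vector must meet this fitting condition.

### 5.3 Simplicity bias

Theorem 4.1 shows that a preference for small effective depth is present in the landscape itself. It also describes noisy training at equilibrium in a large ball, since the uniform distribution on $\mathcal Z_L\cap\mathcal B_R$ is the zero-temperature limit of the Gibbs measure on $\mathcal B_R$.

The conjecture in [1] concerns the trajectory of gradient descent, and we do not prove that dynamical statement. We also make no claim that (4.5) is sharp. It is informative when the depth exceeds a polynomial in the width and the size of the teacher.

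## 6 Conclusion

At large depth, the minima lifted from networks of bounded depth make up almost all global minima of a ReLU classifier. A typical minimum has a bounded number of nonlinear layers near its input and output, joined by one long linear block that can be merged exactly. It remains to determine the sharp dependence of the effective depth on the data, and whether gradient descent selects minima of the same shape.

## Appendix A. Proofs

Put $\omega(t)=(t+1)^{-3/2}$. We repeatedly use $\sum_{j=0}^t\omega(j)\omega(t-j)\le C\omega(t)$ and $\frac12\le\rho<1$.

### A.1 Merging linear layers

*Proof of Lemma 4.1.* The replacement (4.1) preserves all remaining pre-activations and the output on each training input. In particular, the other layers stay linear or nonlinear as they were. Apply it to the linear layers one at a time. ∎

### A.2 Reduction to a Markov chain

A *configuration* is an $n$-tuple of nonzero vectors in a Euclidean space with pairwise angles at most $\pi/2$. Let $G_1,G_2,\dots$ be independent standard Gaussian matrices with $m$ rows and the appropriate number of columns. Starting from a configuration $(v_{0,i})_i$, define
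$$v_{l,i}=\Phi(G_lv_{l-1,i})\in\mathbb R^{m+1},\qquad\Phi(z)=\begin{cases}(\sigma(z),0),&\sigma(z)\ne0,\\ e_{m+1},&\sigma(z)=0.\end{cases}$$
We call the second case a *reset*. The new vectors have nonnegative entries, so they again form a configuration.

Step $l$ is *linear* if the vectors $G_lv_{l-1,i}$, $i\in[n]$, have the same sign pattern. Let $D_t$ be the number of nonlinear steps up to $t$. Let $\tau_k$ be the index of the $k$-th nonlinear step, with $\tau_0=0$.

Angles and signs do not change when individual vectors are multiplied by positive numbers. Two vectors at angle $\varphi$ receive different signs in a given coordinate with probability $\varphi/\pi$.

**Lemma A.1.** *Let $\theta\sim\mathcal N(0,I)$. Put $G_l=(W^{[l]},b^{[l]})$ for $l\le L$, and let the output layer be the first row of $G_{L+1}$. Start from $v_{0,i}=(x_i,1)$, and let $o_i$ be the first coordinate of $G_{L+1}v_{L,i}$. Almost surely, for all large $R$:*

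*(i) hidden layer $l$ of $R\theta$ is linear if and only if step $l$ is linear;*

*(ii) $R\theta\in\mathcal Z_L$ if and only if $y_io_i>0$ for all $i$, and in that case step $L+1$ is nonlinear.*

*Proof.* The starting vectors form a configuration because $|x_i|\le1$. Almost surely no coordinate of any $G_lv_{l-1,i}$ vanishes.

We claim that the pre-activation of $R\theta$ at $x_i$ in layer $l$ is $R^p(G_lv_{l-1,i}+o(1))$ for an integer $p=p(l,i)\ge1$. For the output layer, only the first coordinate is meant. The claim holds for $l=1$ with $p=1$. If there is no reset at step $l$, the next bias is of lower order, and the claim holds for $l+1$ with exponent $p+1$. If there is a reset, layer $l$ outputs exactly zero for large $R$, and the next pre-activation is $Rb^{[l+1]}=RG_{l+1}e_{m+1}$. This proves the claim, and both assertions follow. ∎

### A.3 Linear steps and a random walk

Let $g,w$ be independent standard Gaussian vectors in $\mathbb R^m$. Put $P=\{j:g_j>0\}$ and $K=|P|$. For $K\ge2$ define
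$$A=|g_P|,\qquad Z=\langle g_P,w_P\rangle/A,\qquad B=(|w_P|^2-Z^2)^{1/2},\qquad\xi=B/A.\tag{A.1}$$
Set $\xi=0$ for $K\le1$. Given $K\ge2$, the variables $A,B,Z$ are independent with laws $\chi_K$, $\chi_{K-1}$ and $\mathcal N(0,1)$. Hence, for $0<s<2$,
$$\mathbb E[\xi^s\mid K]=\frac{\Gamma(\frac{K-1+s}2)\Gamma(\frac{K-s}2)}{\Gamma(\frac{K-1}2)\Gamma(\frac K2)}.$$
In particular $\mathbb E\xi^{1/2}=\rho$, $\mathbb E\xi\le1$ and $\mathbb E\xi^{5/4}\le C$.

Let $\mathbb Q$ be the law of $(g,w)$ tilted by the density $\xi^{1/2}/\rho$. Under $\mathbb Q$ and given $K$, the variables $A$ and $B$ are independent with the *same* law $\chi_{K-1/2}$, and $Z$ is still an independent standard Gaussian. Polar coordinates give two facts, both conditional on $K$:

- $\log(A/B)$ has density proportional to $(\cosh x)^{-(K-1/2)}$, which is symmetric and log-concave. Its variance is $\frac12(\log\Gamma)''(\frac K2-\frac14)\in[1/m,2]$.
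- $N=(A^2+B^2)^{1/2}$ has law $\chi_{2K-1}$ and is independent of $A/B$. In particular, its conditional moments satisfy $\mathbb E_{\mathbb Q}N^2\le2m$ and $\mathbb E_{\mathbb Q}N^{-1}\le1$.

For independent copies of these variables put $X_t=\sum_{l\le t}\log(A_l/B_l)$, with $X_0=0$. On the event $\{K_1,\dots,K_t\ge2\}$,
$$d\mathbb P=\rho^te^{X_t/2}\,d\mathbb Q.\tag{A.2}$$
Define $q_t(\lambda)=\mathbb E_{\mathbb Q}[e^{-\lambda X_t};X_1,\dots,X_t>0]$, with $q_0=1$.

**Lemma A.2.** *For $\lambda\in\{\frac14,\frac12\}$ and $t\ge0$, we have $c\,\omega(t)\le q_t(\lambda)\le m^C\omega(t)$.*

*Proof.* The Spitzer–Baxter identity [18, Ch. XVIII] states that, for any random walk and $0\le z<1$,
$$\sum_{t\ge0}q_t(\lambda)z^t=\exp\Big(\sum_{t\ge1}\beta_tz^t\Big),\qquad\beta_t=\frac1t\,\mathbb E_{\mathbb Q}[e^{-\lambda X_t};X_t>0].$$
Given $K_1,\dots,K_t$, the variable $X_t$ has a symmetric log-concave density with variance in $[t/m,2t]$. Such a density is nonincreasing on $[0,\infty)$ and is bounded by the reciprocal of the standard deviation. Together with Chebyshev's inequality, this gives
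$$ct^{-3/2}\le\beta_t\le\min\big(t^{-1},\,4\sqrt m\,t^{-3/2}\big).$$
Thus $\beta:=\sum_t\beta_t\le\log m+C$.

For $t\ge1$ we have $q_t=\sum_{k\ge1}\frac1{k!}\sum_{t_1+\dots+t_k=t}\beta_{t_1}\cdots\beta_{t_k}$. The term $k=1$ gives the lower bound. In every product some $t_i$ is at least $t/k$, so
$$q_t\le4\sqrt m\,t^{-3/2}\sum_{k\ge1}\frac{k^{3/2}\beta^{k-1}}{(k-1)!}\le4\sqrt m\,e^{3\beta}t^{-3/2}.\qquad∎$$

For two nonparallel vectors $u_0,u_0'$, define the *frozen dynamics*
$$u_l=(\Lambda_lG_lu_{l-1},0),\qquad u_l'=(\Lambda_lG_lu_{l-1}',0),$$
where $\Lambda_l$ keeps the coordinates in which $G_lu_{l-1}$ is positive. Write $u_l'=a_lu_l+b_l|u_l|u_l^\perp$, where $b_l>0$ and $u_l^\perp$ is a unit vector orthogonal to $u_l$.

The vectors $g_l=G_lu_{l-1}/|u_{l-1}|$ and $w_l=G_lu_{l-1}^\perp$ are independent standard Gaussians, independent of the past. With the notation (A.1), as long as $K_1,\dots,K_l\ge2$,
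$$b_l=b_0e^{-X_l},\qquad a_l=a_{l-1}+\frac{b_{l-1}}{A_l}Z_l=a_{l-1}+\frac{(b_{l-1}^2+b_l^2)^{1/2}}{N_l}Z_l.\tag{A.3}$$
The frozen and true dynamics agree as long as the steps are linear for the pair and $K_l\ge2$. A linear step with $K_l\le1$ makes the true angle zero forever.

**Lemma A.3 (end of a linear run).** *From every configuration, $\mathbb P(\tau_1=t)\le nm^C\rho^t\omega(t)$ for all $t\ge1$.*

*Proof.* The case $t=1$ is trivial. By a union bound over the pairs $(1,i)$, it suffices to bound, for $t\ge1$, the probability $p$ that a nonparallel pair is linear at steps $1,\dots,t$ and nonlinear at step $t+1$. This event forces $K_1,\dots,K_t\ge2$.

After $t$ such steps the angle is at most $\frac\pi2\min(1,b_t/|a_t|)$. Dropping the linearity requirement gives
$$p\le m\,\mathbb E\big[(b_t/|a_t|)^{3/4};K_1,\dots,K_t\ge2\big].$$

Let $j$ be the time at which $X_0,\dots,X_t$ is minimal. Given all $(K_l,A_l,B_l)$, formula (A.3) shows that $a_t$ is Gaussian with standard deviation at least $b_j/N_{\max(j,1)}$. A Gaussian $a$ with any mean and standard deviation $s$ satisfies $\mathbb E|a|^{-3/4}\le Cs^{-3/4}$. We apply (A.2) and integrate out $N_{\max(j,1)}$ given all $(K_l,X_l)$. This yields
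$$p\le m^C\rho^t\,\mathbb E_{\mathbb Q}\big[e^{X_j/2}e^{-(X_t-X_j)/4}\big]=m^C\rho^t\sum_{i=0}^tq_i(\tfrac12)\,q_{t-i}(\tfrac14).$$
For the equality, split the walk at its minimum, reverse the first part and use symmetry. Lemma A.2 finishes the proof. ∎

**Lemma A.4 (crossing a linear run).** *There is an absolute constant $C_0>0$ with the following property. Let $\varepsilon=m^{-C_0}$, $\gamma\in(0,1]$ and $t\ge0$. Start the chain from $u_0=e_1$ and $u_0'=e_1+\varepsilon e_2$. With probability at least $\gamma m^{-C}\rho^t\omega(t)$, steps $1,\dots,t$ are linear and have no reset, and the first coordinates $o,o'$ of the two pre-activations at step $t+1$ satisfy*
$$o<0,\qquad|o'/o+1|\le\gamma/100.\tag{A.4}$$

*Proof.* Here $a_0=1$ and $b_0=\varepsilon$. Let $E_+$ be the event that $K_l\ge2$ and $X_l>0$ for all $l\in[t]$. Let $E$ be the event that, for all $l\in[t]$, we have $|a_l-1|\le\frac12$ and the two frozen pre-activations have the same signs. On $E_+\cap E$ the frozen and true dynamics agree.

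Given the first $t$ steps, $o'/o$ equals $a_t$ plus $b_t$ times a standard Cauchy variable that is independent of the sign of $o$. On $E_+\cap E$ we have $b_t\le1$. There, (A.4) asks the Cauchy variable to lie in an interval of length $\gamma/(50b_t)$ inside $[-3/b_t,0]$, so (A.4) has conditional probability at least $c\gamma b_t$. By (A.2), the probability we want is at least
$$c\gamma\varepsilon\rho^t\,\mathbb E_{\mathbb Q}[e^{-X_t/2};E_+\cap E].\tag{A.5}$$

We now bound the probability that $E$ fails, given all $(K_l,X_l)$. By (A.3) and Markov's inequality, some $|a_l-1|$ exceeds $\frac12$ with conditional probability at most $4\sum_{l=0}^tb_l$.

Suppose this does not happen. Then the frozen angles satisfy $\varphi_l\le2b_l$. Condition further on all $(P_l,A_l,B_l,Z_l)$, after which $\mathbb P$ and $\mathbb Q$ agree. At step $l$, a coordinate outside $P_l$ has different signs with probability $\varphi_{l-1}/\pi$. Restricted to $P_l$, the two directions form a uniformly random pair at angle $\varphi_l$, conditioned on the first lying in the positive orthant. By symmetry under sign changes, this conditioning does not affect the probability that their sign patterns differ, which is at most $m\varphi_l/\pi$. Altogether,
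$$\mathbb Q\big(E^c\mid(K_l,X_l)_{l\le t}\big)\le(2m+4)\,\varepsilon\sum_{l=0}^te^{-X_l}.$$

For each $l$, let $j$ be the time at which $X_l,\dots,X_t$ is minimal. On $E_+$ we have $X_j\ge0$, so
$$e^{-X_l-X_t/2}\le e^{-X_l/2}\,e^{-(X_l-X_j)/2}\,e^{-(X_t-X_j)/2}.$$
Splitting the walk at $l$ and $j$, and reversing the middle part, we obtain
$$\mathbb E_{\mathbb Q}[e^{-X_t/2};E_+\setminus E]\le(2m+4)\,\varepsilon\sum_{0\le l\le j\le t}q_l(\tfrac12)\,q_{j-l}(\tfrac12)\,q_{t-j}(\tfrac12)\le m^C\varepsilon\,\omega(t).$$
The constant here does not depend on $C_0$. For large $C_0$ the right side is at most $\frac12q_t(\frac12)$. Now use (A.5) and Lemma A.2. ∎

### A.4 The cost of a nonlinear step

The next lemma is the central estimate. It shows that the true dynamics preserves an angle no better than the frozen dynamics does, at every scale.

For two vectors at angle $\varphi\in[0,\pi/2]$, put $r=\tan(\varphi/2)\in[0,1]$. Let $r'$ be the same quantity after one step. Note that $r/2\le\varphi/\pi\le r$. For $0<\eta\le\frac18$ and $x\ge0$ define
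$$h(x)=\sqrt x\,\Big(1-\frac{x^{1/8}+x^\eta}8\Big).$$

**Lemma A.5 (one-step inequality).** *For $m\ge m_0$, $0<\eta\le\frac18$ and $r\in[0,1]$,*
$$\mathbb E r'\le Cmr,\qquad\mathbb E h(r')\le\rho\Big(1-\frac{\eta^2r^\eta}{16m}\Big)h(r).$$

*Proof.* We may assume $r>0$. On $[0,1]$ we have $\frac34\sqrt x\le h(x)\le\sqrt x$, and everywhere $|h(x)|\le\sqrt x+x^{5/8}$. The function $H(y)=h(e^y)$ satisfies
$$\tfrac13e^{y/2}\le H'(y)\le e^{y/2},\qquad|H''(y)|\le e^{y/2}\qquad(y\le0).$$
We will choose a small absolute constant $r_0$, and then $m_0$.

*Step 1: coupling.* Up to a positive factor, the two pre-activations are $g\pm rw$, with $g,w$ independent standard Gaussian vectors. Define $P,K,\xi$ from them by (A.1). Write $\sigma(g\pm rw)=\mu\pm\nu$, and let $\nu^\perp$ be the component of $\nu$ orthogonal to $\mu$.

If neither vector is reset, the tangent of the new angle is $2|\mu||\nu^\perp|/(|\mu|^2-|\nu|^2)$. Therefore
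$$r'\le\frac{|\nu|}{|\mu|},\qquad\text{and}\qquad r'=\frac{|\nu^\perp|}{|\mu|}\Big(1+O\Big(\frac{|\nu|^2}{|\mu|^2}\Big)\Big)\ \text{ if }|\nu|\le\frac{|\mu|}2.\tag{A.6}$$

Let $I=\{j:g_j>r|w_j|\}$ be the set of neurons active on both vectors. Let $F=\{j:|g_j|<r|w_j|\}$ be the set of neurons active on exactly one. Then
$$(\mu_j,\nu_j)=(g_j,\,rw_j)\ \text{ on }I,\qquad(\mu_j,\nu_j)=(r|w_j|s_j,\,rw_js_j)\ \text{ on }F,$$
where $s_j=\frac12\big(1+\frac{g_j}{r|w_j|}\big)\in(0,1)$. Both vectors vanish elsewhere. Each index belongs to $F$ independently with probability $\varphi/\pi$.

If $F=\emptyset$, then $r'=0$ for $K\le1$, and $r'\le r|w_P|/|g_P|$ otherwise. We have $\mathbb E[|w_P|/|g_P|;K\ge2]\le C$ and $\mathbb P(F\ne\emptyset)\le mr$. This proves $\mathbb Er'\le Cmr$.

*Step 2: the effect of one kink.* We claim that
$$\mathbb E\big[w_j^2\big(s_j^2-\mathbf 1_{\{g_j>0\}}\big)\,\big|\,j\in F\big]\le-\tfrac16,\qquad\mathbb E[w_j^4\mid j\in F]\le8.\tag{A.7}$$
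Let $z=|g_j|/(r|w_j|)$. Averaging over the sign of $g_j$ turns $s_j^2-\mathbf 1_{\{g_j>0\}}$ into $-(1-z^2)/4$.

Given $j\in F$, the acute angle between $(g_j,w_j)$ and the $w_j$-axis is uniform on $[0,\varphi/2]$. It is independent of $g_j^2+w_j^2\sim\chi_2^2$. By convexity of the tangent, $z$ is bounded by a uniform variable on $[0,1]$, so $\mathbb E[1-z^2\mid j\in F]\ge\frac23$. Since $\frac12(g_j^2+w_j^2)\le w_j^2\le g_j^2+w_j^2$ on $F$, both parts of (A.7) follow.

*Step 3: small angles, typical event.* Let $r\le r_0$. Put $Y=|w_I|^2-\langle w_I,g_I\rangle^2/|g_I|^2$ and
$$\mathcal G=\{m/4\le|g_I|^2\le m,\quad|w_I|^2\le m,\quad Y\ge m/4\}.$$
This event depends only on $F$ and the coordinates outside $F$. For small $r_0$, the sums $|g_I|^2$ and $|w_I|^2$ have means in $[0.45m,0.5m]$, and $\langle w_I,g_I\rangle$ has mean zero. Bernstein's inequality gives $\mathbb P(\mathcal G^c)\le Ce^{-cm}$. The same bound holds given $j\in F$, since this removes only one summand. Hence
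$$\mathbb E[|F|;\mathcal G]\ge mr/4.\tag{A.8}$$

Define
$$U=\sum_{j\in F}s_j^2w_j^2,\qquad U'=\sum_{j\in F\cap P}w_j^2,\qquad\bar U=\frac1m\sum_{j\in F}w_j^2,\qquad y_0=\log\frac{r\sqrt Y}{|g_I|}.$$
On $\mathcal G$ we have $r/2\le e^{y_0}\le2r$. We claim that on $\mathcal G$,
$$h(r')-h(r\xi)\le H'(y_0)\frac{U-U'}{2Y}+C\sqrt r\,(r^2+\bar U^2).\tag{A.9}$$

First suppose $\bar U\le1$. Both $|\mu|^2$ and $|g_P|^2$ equal $|g_I|^2(1+O(r^2))$. Both $\langle\nu/r,\mu\rangle$ and $\langle w_P,g_P\rangle$ equal $\langle w_I,g_I\rangle+O(mr\bar U)$. Also $|\nu/r|^2=|w_I|^2+U$ and $|w_P|^2=|w_I|^2+U'$. Therefore
$$|\nu^\perp|^2/r^2=Y+U+O\big(m(r^2+r\bar U)\big),\qquad\xi^2|g_P|^2=Y+U'+O\big(m(r^2+r\bar U)\big).$$
Since $|\nu|/|\mu|\le3r$, formula (A.6) gives
$$\log r'=y_0+\frac U{2Y}+O(r^2+\bar U^2),\qquad\log(r\xi)=y_0+\frac{U'}{2Y}+O(r^2+\bar U^2).$$
Both logarithms are $\log r+O(1)$, hence negative for small $r_0$. Taylor's formula for $H$ yields (A.9).

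If $\bar U>1$, then $r'$ and $r\xi$ are at most $Cr\bar U^{1/2}$. The left side of (A.9) and the first term on its right are then $O(\sqrt r\,\bar U)$, so (A.9) holds again.

Now condition on $F$ and on the coordinates outside $F$. This fixes $\mathcal G$, $Y$ and $y_0$. By (A.7), the conditional mean of $U-U'$ is at most $-|F|/6$, and that of $\bar U^2$ is at most $8|F|^2/m^2$. Using (A.8) and $\mathbb E|F|^2\le mr+m^2r^2$, we get
$$\mathbb E[h(r')-h(r\xi);\mathcal G]\le\sqrt r\,\big(-cr+Cr^2+Cr/m\big)\le0\tag{A.10}$$
for small $r_0$ and large $m_0$. We fix $r_0$ from now on.

*Step 4: small angles, exceptional event.* Let $\Delta=|h(r')-h(r\xi)|$. The bounds on $\mathbb Er'$, $\mathbb E\xi$ and $\mathbb E\xi^{5/4}$ give $\mathbb E\Delta^2\le Cmr$.

Let $\mathcal H$ be the event that $|g_j|\ge\sqrt r\,|w_j|$ for all $j$. Then $\mathbb P(\mathcal H^c)\le m\sqrt r$. On $\mathcal H$ the set $F$ is empty. If $K\le1$, then $r'=r\xi=0$. Otherwise $|\nu|\le\sqrt r\,|\mu|$, and (A.6) gives $r'=r\xi(1+O(r))$. So $\Delta\le Cr\sqrt{r\xi}$ on $\mathcal H$. By the Cauchy–Schwarz inequality,
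$$\mathbb E[\Delta;\mathcal G^c]\le Cr^{3/2}\,\mathbb P(\mathcal G^c)^{1/2}+C\sqrt{mr}\;\mathbb P(\mathcal H^c)^{1/4}\,\mathbb P(\mathcal G^c)^{1/4}\le Cme^{-cm}r^{5/8}.\tag{A.11}$$

For $0<s\le\frac18$, symmetry of $X_1$ gives $\mathbb E\xi^{1/2+s}=\rho\,\mathbb E_{\mathbb Q}\cosh(sX_1)\ge\rho\big(1+\frac{s^2}{2m}\big)$. Therefore
$$\mathbb Eh(r\xi)\le\rho h(r)-\frac{\rho\sqrt r}{16m}\Big(\frac{r^{1/8}}{64}+\eta^2r^\eta\Big).$$
For large $m_0$, the term containing $r^{1/8}$ absorbs (A.11). Together with (A.10), this proves the lemma for $r\le r_0$.

*Step 5: large angles.* Let $r_0\le r\le1$. By (A.7), $\mathbb E\nu_j^2\le r^2(\frac12-\frac r{12})$. By convexity, $\mu_j\ge\sigma(g_j)$, and $\mathbb E\sigma(g_j)^2=\frac12$.

Chebyshev's inequality and (A.6) show that, with probability at least $1-C/m$, there is no reset and $r'^2\le r^2(1-r_0/12)$. On this event $h(r')\le(1-c)h(r)$, because $H'/H\ge\frac13$. Otherwise $h(r')\le1\le Ch(r)$. Thus $\mathbb Eh(r')\le(1-c+C/m)h(r)$. Since $\rho_m\to1$, this is at most $\rho(1-1/m)h(r)$ for large $m_0$. ∎

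We now pass from one pair to the whole dataset.

**Lemma A.6.** *There is $\kappa=c/(m\log^2(mn))$ such that, from every configuration and for all $k\ge0$,*
$$\sum_{t\ge0}\rho^{-t}\,\mathbb P(\tau_k=t)\le\frac{6mn}\kappa\,e^{-\kappa k}.$$

*Proof.* The case $k=0$ is trivial. Take $\eta=1/(8\log(mn))$. For a configuration, let $r_i$ be the half-angle tangent between vectors $1$ and $i$. Put $\bar r=\max_ir_i$ and $V=\sum_ih(r_i)\le n$. Let $V'$ be the value after one step, and let $\mathcal N$ be the event that this step is nonlinear.

The indices with $r_i<\bar r/(4n^2)$ contribute at most $\sqrt{\bar r}/2\le2V/3$ to $V$. All other indices satisfy $r_i^\eta\ge c\bar r^\eta$. Lemma A.5 therefore gives
$$\mathbb EV'\le\rho V-c\,\frac{\eta^2}m\,\bar r^\eta V.$$

We also have $\mathbb P(\mathcal N)\le m\sum_ir_i\le mn\bar r$ and $(\mathbb EV'^2)^{1/2}\le\sum_i(\mathbb Er_i')^{1/2}\le C\sqrt m\,V$. Using the Cauchy–Schwarz inequality and $\mathbb EV'\le V$, we get
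$$\mathbb E[V';\mathcal N]\le V\min\big(1,(Cm^2n\bar r)^{1/2}\big)\le(Cm^2n\bar r)^\eta\,V\le C\bar r^\eta V.$$

If $\kappa$ is a small enough absolute multiple of $\eta^2/m$, these two estimates imply
$$\mathbb E\big[e^{\kappa\mathbf 1_{\mathcal N}}V'\big]\le\rho V-\kappa\bar r^\eta V\le\rho V-\frac\kappa{2m}\,\mathbb P(\mathcal N).$$
The last step uses $\sum_ir_i\le\sqrt{\bar r}\sum_i\sqrt{r_i}\le2\bar r^\eta V$.

Apply this inequality at step $t$, conditionally on the past. Multiply by $\rho^{-t}e^{\kappa D_{t-1}}$, take expectations and sum over $t$. The terms containing $V$ telescope, which leaves
$$\sum_{k\ge1}\sum_{t\ge1}e^{\kappa(k-1)}\rho^{-t}\,\mathbb P(\tau_k=t)\le\frac{2mn}\kappa.\qquad∎$$

### A.5 Volume cost of nonlinear layers

*Proof of Proposition 4.1.* Let $p_k(t)$ be the supremum of $\rho^{-t}\mathbb P(\tau_k=t)$ over all starting configurations. By Lemmas A.3 and A.6 there is $J=(mn)^C$ such that $p_1(t)\le J\omega(t)$ and, from every configuration,
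$$\sum_t\rho^{-t}\mathbb P(\tau_k=t)\le Je^{-\kappa k}.$$
In particular $p_k(t)\le Je^{-\kappa k}$.

Fix a horizon $t_0$, and let $M$ be the maximum of $p_k(t)/\omega(t)$ over $0\le k\le t\le t_0$. Then $1\le M<\infty$. Interpolating between the two bounds on $p_k$ gives
$$\sum_{s\le t_0}p_k(s)\le\sum_{s\ge0}(Je^{-\kappa k})^{1/4}(M\omega(s))^{3/4}\le CJ^{1/4}M^{3/4}e^{-\kappa k/4}.$$

Let $k\ge1$ and $t\le t_0$. If $\tau_k=t$, then $\tau_{j+1}-\tau_j\ge t/k$ for some $0\le j<k$. For such a gap, $p_1$ is at most $Jk^{3/2}\omega(t)$. Apply the Markov property at both ends of the gap, and sum over the lengths of the parts before and after it. This gives
$$p_k(t)\le Jk^{3/2}\omega(t)\sum_{j=0}^{k-1}Je^{-\kappa j}\sum_{s\le t_0}p_{k-1-j}(s)\le CJ^{9/4}M^{3/4}k^{5/2}e^{-\kappa k/4}\omega(t).$$
Since $k^{5/2}e^{-\kappa k/8}\le C\kappa^{-5/2}$, it follows that
$$p_k(t)\le(mn)^CM^{3/4}e^{-\kappa k/8}\omega(t).$$
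This also holds for $k=0$. Taking the maximum gives $M\le(mn)^CM^{3/4}$, so $M\le(mn)^{4C}$ for every $t_0$. We conclude that
$$p_k(t)\le(mn)^Ce^{-\kappa k/8}\omega(t)\qquad\text{for all }k,t\ge0.\tag{A.12}$$

By (3.1) and Lemma A.1, the volume in (4.3) is at most $\sum_{j>k}\mathbb P(\tau_j=L+1)$. So (A.12) proves (4.3).

Summing (A.12) over all $k$ shows that, from every configuration, step $t$ is nonlinear with probability at most $(mn)^C\rho^t\omega(t)$. The event in (4.4) requires steps $l$ and $L+1$ to be nonlinear. The Markov property at step $l$ gives (4.4). ∎

### A.6 Volume of lifted minima

*Proof of Proposition 4.2.* The first $L_*+1$ steps will place the data in the thin cone of Lemma A.4, at positions determined by the teacher. Let $\varepsilon$ be as in that lemma.

Add to each hidden layer of the teacher a neuron with constant value one. This gives the matrices
$$H_l=\begin{pmatrix}W_*^{[l]}&b_*^{[l]}\\0&1\end{pmatrix}\quad(l\le L_*),\qquad H_{L_*+1}=\begin{pmatrix}0&1\\ \frac\varepsilon4W_*^{[L_*+1]}&\frac\varepsilon4\big(b_*^{[L_*+1]}+2\big)\end{pmatrix}.$$
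Their entries lie in $[-1,1]$. The bias-free ReLU network with these matrices maps $(x_i,1)$ to $\big(1,\frac\varepsilon4(f^*(x_i)+2)\big)$.

Put $\zeta=\gamma\varepsilon/\big(200d(4m_*)^{L_*+1}\big)$. Consider the event that the following hold for all $l\le L_*+1$:

- The top left block of $G_l$ is entrywise within $\zeta$ of $H_l$.
- For $l=1$, every other row $(w,b)$ satisfies $b<-|w|$.
- For $l\ge2$, every other row is negative in its first $m_*+1$ entries.

The first condition involves $O(m_*(d+m_*L_*))$ entries, each with probability at least $c\zeta$. The second has probability at least $e^{-Cd}$ per row. The third has probability $2^{-m_*-1}$ per row. Since $m_*\log m\le m+m_*\log m_*$, the event has probability at least $e^{-C\mathcal C}$.

We have $\|H_1\|\le\sqrt{(m_*+1)(d+1)}$ and $\|H_l\|\le m_*+1$ for $l\ge2$. The perturbations have norms at most $\zeta$ times these bounds. By induction, the features of the perturbed blocks at step $l$ differ from the ideal ones by at most
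$$\big((1+\zeta)^l-1\big)\sqrt{2(d+1)}\,(m_*+1)^l\le2d\zeta(4m_*)^l\le\gamma\varepsilon/100.$$
In particular the constant neuron stays positive. So there is no reset, and all neurons outside the blocks are inactive. Consequently
$$v_{L_*+1,i}=\alpha_ie_1+\beta_i\varepsilon e_2,\qquad|\alpha_i-1|\le\frac\gamma{100},\qquad\Big|\beta_i-\frac{f^*(x_i)+2}4\Big|\le\frac\gamma{100}.$$
Thus $v_{L_*+1,i}=(\alpha_i-\beta_i)u_0+\beta_iu_0'$, with $u_0,u_0'$ as in Lemma A.4. Both coefficients are positive.

Apply Lemma A.4 to the remaining independent matrices, with $t=L-L_*-1$. On its event, every positive combination of $u_0$ and $u_0'$ follows their common sign pattern. All remaining hidden layers are therefore linear on the data, and
$$o_i=(\alpha_i-\beta_i)\,o+\beta_i\,o'=\frac{|o|}2\big(f^*(x_i)+\mathrm{err}_i\big),\qquad|\mathrm{err}_i|\le\frac{8\gamma}{100}.$$
Hence $y_io_i>0$ for all $i$. By (3.1) and Lemma A.1, the required volume is at least
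$$e^{-C\mathcal C}\,\gamma m^{-C}\rho^t\omega(t).$$
Finally, $\rho^t\omega(t)\ge\rho^LL^{-3/2}$ and $\log(m/\gamma)\le\mathcal C$. ∎

### A.7 Converse Embedding Principle in Depth

*Proof of Theorem 4.1.* Part (iii) follows from Proposition 4.2 and from (4.3) with $k=0$.

Divide (4.3) by the lower bound in (iii) and use $\log m\le\mathcal C$. The fraction of global minima with $D\ge k$ is then at most
$$\exp\Big(C(\mathcal C+\log n)-\frac{ck}{m\log^2(mn)}\Big).$$
This is at most $\delta$ when $k$ is the quantity (4.5) with a large enough constant. Lemma 4.1 gives (i).

For (ii), sum (4.4) using
$$\sum_{T<l\le L-T}l^{-3/2}(L+1-l)^{-3/2}\le CL^{-3/2}T^{-1/2},$$
and divide by the same lower bound. ∎

### A.8 Leaky ReLU

*Proof of Proposition 5.1.* Lemma A.1 holds for this activation with no resets. The angle $\varphi_l$ between the two feature vectors now lies in $[0,\pi]$, and $\varphi_0>0$. We have
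$$\operatorname{vol}(\mathcal Z_L\cap\{D\le k\})=\frac1{2\pi}\mathbb E[\varphi_L;D_L\le k].$$

Consider one step from angle $\varphi$. Let $\psi$ be the angle between the pre-activations, and $\varphi'$ the new angle. For an independent standard Gaussian vector $a$, the vector $G^\top a$ is rotation invariant. Computing in two ways the probability that it separates the pair gives $\mathbb E\psi=\varphi$.

On each orthant the activation is diagonal with entries in $\{\alpha,1\}$. The homeomorphism it induces on the sphere therefore changes lengths by factors in $[\alpha,1/\alpha]$. So $\alpha\psi\le\varphi'\le\psi/\alpha$, and
$$\operatorname{vol}(\mathcal Z_L)\ge\alpha^L\varphi_0/(2\pi).$$

The function $\varphi\mapsto\mathbb E\sqrt{\psi/\varphi}$ is continuous on $(0,\pi/2]$, and it is less than one by the strict Jensen inequality. As $\varphi\to0$, the variable $\sqrt{\psi/\varphi}$ is bounded in $L^2$ and converges in law to $\sqrt{\chi_{m-1}/\chi_m}$, with independent numerator and denominator. This limit also has mean less than one. For $\varphi\ge\pi/2$ the step is linear with probability at most $2^{-m}$, so the Cauchy–Schwarz inequality gives $\mathbb E[\sqrt\psi;\text{linear}]\le2^{-m/2}\sqrt\varphi$.

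Hence there is $\lambda\in(0,\frac14]$, depending only on $m$, such that $\mathbb E[\sqrt\psi;\text{linear}]\le(1-2\lambda)\sqrt\varphi$ for all $\varphi$. Since $\mathbb E\sqrt\psi\le\sqrt\varphi$, it follows that
$$\mathbb E\big[\lambda^{\mathbf 1_{\{\text{nonlinear}\}}}\sqrt{\varphi'}\big]\le\alpha^{-1/2}(1-\lambda)\sqrt\varphi.$$
Iterate this and use $\varphi_L\le\sqrt{\pi\varphi_L}$. The fraction of global minima with $D\le k$ is at most
$$\frac\pi{\varphi_0}\,\lambda^{-k}\big(\alpha^{-3/2}(1-\lambda)\big)^L.$$
Choose $\alpha_m<1$ with $\alpha_m^{-3/2}(1-\lambda)<1$, and take $k=c_mL$ with $c_m$ small enough. ∎
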